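\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dvg}{div}

\title[Sharp stability of Laguerre cells]{Sharp stability of Laguerre cells in optimal transport with storage fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 49K40}

\begin{document}
\begin{abstract}
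We determine how the cells of a semi-discrete optimal transport problem respond to a change of their masses, such as the one caused by a change of storage fees. Under the weak Ma--Trudinger--Wang condition, the cells are Lipschitz functions of the masses in Hausdorff distance. The constant is independent of the number and the positions of the sites, its dependence on the masses is optimal, and without the condition even continuity fails. For the quadratic cost and a Lipschitz source density we also find the sharp constants for stability in measure. With $N$ sites, the worst Lipschitz constant of the optimal map in $L^1$ has order $N^{1/3}$ in every dimension $n\geq2$. For evenly separated sites in the plane, the worst Lipschitz constant of the partition has order $N^{3/4}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Semi-discrete optimal transport and storage fees}
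Let $\mu$ be an absolutely continuous probability measure on a compact set $X\subset\R^n$, let $Y=\{y_j\}_{j=1}^N\subset\R^n$ be a set of sites, and let $c$ be a cost function. Given a vector $\lambda$ in the probability simplex $\Lambda\subset\R^N$, the \emph{semi-discrete optimal transport problem} asks for a map $T:X\to Y$ with $T_\#\mu=\sum_j\lambda^j\delta_{y_j}$ which minimizes $\int_Xc(x,T(x))\,d\mu$. In the problem with \emph{storage fees} of Bansil and Kitagawa \cite{BK19}, the masses are unknown as well. One is given a function $F$ and solves
\begin{align}\label{eqn: fee problem}
\min\Big\{\int_Xc(x,T(x))\,d\mu+F(\lambda)\ \Big|\ \lambda\in\Lambda,\ T_\#\mu=\sum_{j=1}^N\lambda^j\delta_{y_j}\Big\}.
\end{align}
In both problems, under standard conditions, there is a dual vector $\psi\in\R^N$ such that the optimal map equals $y_i$ on the \emph{Laguerre cell}
\begin{align*}
\Lag_i(\psi):=\{x\in X\mid c(x,y_i)+\psi^i\leq c(x,y_j)+\psi^j\text{ for all }j\}.
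\end{align*}

In economic terms the $y_i$ are warehouses, $\lambda^i$ is the stock held at $y_i$, and the cell is the district which supplies it. A revision of the fees changes the stocks from $\lambda_1$ to $\lambda_2$, the districts from $L_i$ to $L_i'$, and the map from $T_1$ to $T_2$. How far can the border of a district move? How much of the product has to be rerouted, and how far? A warehouse which sheds part of its district forces its neighbors to shed part of theirs, so the response can be much larger than $\eps=\frac12\|\lambda_1-\lambda_2\|_1$.

We give sharp answers to both questions. For the first, let the density of $\mu$ be bounded above and below, and let $c$ satisfy the usual structure conditions of regularity theory, including the weak Ma--Trudinger--Wang condition. With $\lambda_*:=\min_j\lambda_1^j$, we prove that the Hausdorff distance between corresponding cells satisfies
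\begin{align}\label{eqn: intro hausdorff}
d_H(L_i,L_i')\leq C\diam(L_i)\,\frac{\eps}{(\lambda_1^i)^{1/n}(\lambda_*+\eps)^{1-1/n}}\qquad\text{if }0<\eps\leq\lambda_1^i/C.
\end{align}
The constant depends neither on $N$ nor on $Y$, so the sites may be arbitrarily close to each other. In particular the cells move by at most $C\eps/\lambda_*$. The bound \eqref{eqn: intro hausdorff} is attained for all relative sizes of $\eps$, $\lambda_*$ and $\lambda_1^i$, and the Ma--Trudinger--Wang condition is necessary for it.

For the second question, let the cost be quadratic and let $\mu$ have a positive Lipschitz density on a convex body. If $D$ and $d$ are the largest and smallest distances between two sites, we prove
\begin{align}\label{eqn: intro measure}
\int_X|T_1-T_2|\,d\mu\leq CDN^{1/3}\eps,\qquad
\sum_{i=1}^N\mu(L_i\triangle L_i')\leq C\sqrt{ND/d}\;\eps.
\end{align}
The first bound is sharp in every dimension $n\geq2$. The second is sharp throughout the range $\sqrt N\lesssim D/d\lesssim N$. In the plane $D/d$ cannot be smaller than this, and for larger $D/d$ the known bound of order $N\eps$ takes over.

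\subsection{Previous results}
Problem \eqref{eqn: fee problem} was studied for separable fees by Crippa, Jimenez and Pratelli \cite{CJP09}. The paper \cite{BK19} establishes duality and a characterization of optimizers for general convex fees. It also shows that the optimal plans converge weakly when the fees converge uniformly, without a rate.

The closest earlier work is the subsequent paper \cite{BK22} of Bansil and Kitagawa, which considers both of our questions. Under Loeper's condition \cite{Loe09}, the synthetic form of the weak Ma--Trudinger--Wang condition \cite{MTW05,TW09}, its Corollary 1.11 gives the local H\"older estimate
\begin{align*}
d_H(L_i,L_i')^n\leq CN^5\|\lambda_1-\lambda_2\|,
\end{align*}
where $C$ depends on the separation of the sites and on the smallest mass. Its Theorem 1.3 gives
\begin{align*}
\sum_i\mu(L_i\triangle L_i')\leq4N\|\lambda_1-\lambda_2\|_1,
\end{align*}
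which has the right order for equally spaced collinear sites and implies $\int|T_1-T_2|\,d\mu\leq CDN\eps$. These results apply to sources which we do not treat: the first allows continuous densities with a Poincar\'e--Wirtinger inequality, and the second only requires absolute continuity.

For a fixed set of sites, the masses depend smoothly on the dual vector by the work of Kitagawa, M\'erigot and Thibert \cite{KMT19}. For the quadratic cost this yields a local Lipschitz bound for the cells, but with a constant depending on the configuration. Statistical limit theorems for fixed sites are in \cite{BGL24}. There is also an extensive theory of stability which is uniform over all targets. We refer to \cite{DM23}, to \cite{For26} and the work of M\'erigot discussed there for the sharp exponent $1/4$ with respect to $W_1$, and to \cite{OAI26,Rua26} for the sharp exponent $1/3$ with respect to $W_2$. These are H\"older estimates for maps in integral norms, and they give neither \eqref{eqn: intro hausdorff} nor \eqref{eqn: intro measure}.

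We borrow several ideas from other areas. The chains of Section \ref{sec: comparison} are a nonlinear version of the random path bound for effective resistance (see \cite{LP16}). The functional in Lemma \ref{lem: network} is modeled on the interaction functionals used for conservation laws and kinetic equations by Glimm \cite{Gli65} and Bony \cite{Bon87}. The spirals in Proposition \ref{prop: sharp measure} follow the idea of Choi, Joo and Kim \cite{CJK20}, who found evenly distributed planar sets whose number of convex layers has order $N^{3/4}$.

\subsection{Outline}
Section \ref{sec: comparison} contains a comparison principle for dual vectors which is used throughout. In Section \ref{sec: hausdorff} we prove \eqref{eqn: intro hausdorff} (Theorem \ref{thm: hausdorff}), its sharpness, and the necessity of the condition on the cost. In Section \ref{sec: measure} we prove \eqref{eqn: intro measure} (Theorem \ref{thm: measure}) and its sharpness. Section \ref{sec: fees} expresses these estimates in terms of the storage fees.

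\subsection{Notation and conventions}
We take $n\geq2$ and $N\geq2$. The sets $X$ and $\Omega$ are closures of bounded domains in $\R^n$, and the sites are distinct points of $\Omega$. The measure $\mu=\rho\,dx$ has a density bounded above and below by positive constants on $X$. The cost is $C^4$ near $X\times\Omega$, with $\det D^2_{xy}c\neq0$. We always assume that the maps
\begin{align*}
X\ni x\mapsto-\nabla_yc(x,y),\qquad \Omega\ni y\mapsto-\nabla_xc(x,y)
\end{align*}
are injective and have convex images. They are then uniformly bi-Lipschitz. We write $E_j(x):=-\nabla_yc(x,y_j)$ and $X_j:=E_j(X)$. The quadratic cost is used in the equivalent form $c(x,y)=-x\cdot y$, for which $E_j$ is the identity.

Let $G^i(\psi):=\mu(\Lag_i(\psi))$. Distinct cells overlap in null sets, every $\lambda\in\Lambda$ is of the form $G(\psi)$, and the corresponding cells define the unique optimal map (see \cite[Chapters 5 and 10]{Vil09}). Throughout, $\psi_1,\psi_2\in\R^N$ are two dual vectors, and
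\begin{gather*}
\lambda_1:=G(\psi_1),\quad \lambda_2:=G(\psi_2),\quad L_i:=\Lag_i(\psi_1),\quad L_i':=\Lag_i(\psi_2),\quad\lambda_*:=\min_j\lambda_1^j,\\
k:=\psi_2-\psi_1,\qquad \ell_j(x):=-c(x,y_j)-\psi_1^j,\qquad\varphi:=\max_j\ell_j.
\end{gather*}
From now on $\eps$ denotes any positive number with $\|\lambda_1-\lambda_2\|_1\leq2\eps$. For almost every $x$ there are unique indices $I(x)$ and $I'(x)$ with $x\in L_{I(x)}\cap L'_{I'(x)}$, and we put $T_1:=y_I$, $T_2:=y_{I'}$. We also set
\begin{align*}
D:=\diam Y,\qquad d_i:=\min_{j\neq i}|y_i-y_j|,\qquad d:=\min_id_i.
\end{align*}
The Lebesgue measure of $A$ is $|A|$, and $a_\pm:=\max(\pm a,0)$. Constants $C$ depend only on $n$, $c$, $X$, $\Omega$ and the bounds on $\rho$, and in Section \ref{sec: measure} also on the Lipschitz constant of $\rho$. They never depend on $N$, $Y$, $\psi_1$ or $\psi_2$.

\section{Comparison of dual vectors}\label{sec: comparison}
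In this section we bound differences between the entries of $k$. The starting point is that mass only moves toward smaller values of $k$. This is a form of the acyclicity of the exchange graph of \cite[Section 2]{BK22}.

\begin{lem}\label{lem: band}
For almost every $x$ and every index $l$,
\begin{align}\label{eqn: basic}
k^{I'(x)}\leq k^l+\ell_{I'(x)}(x)-\ell_l(x).
\end{align}
In particular $k^{I'}<k^I$ almost everywhere on $\{I\neq I'\}$. Moreover, for every $t\in\R$ and every $i$,
\begin{align}\label{eqn: band}
\mu\{k^{I'}\leq t<k^I\}\leq\eps,\qquad \mu(L_i\setminus L_i')\leq\eps,\qquad\mu(L_i'\setminus L_i)\leq\eps.
\end{align}
\end{lem}
\begin{proof}
Inequality \eqref{eqn: basic} says that $I'(x)$ maximizes $\ell_l(x)-k^l$ over $l$. The choice $l=I(x)$ gives the second claim. Hence $\{k^{I'}>t\}\subset\{k^I>t\}$ up to a null set, and the difference of these sets has measure $\sum_{k^j>t}(\lambda_1^j-\lambda_2^j)\leq\eps$. The last two bounds follow by taking $t$ slightly less than $k^i$, and $t=k^i$, respectively.
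\end{proof}

\begin{defin}
A \emph{random chain} is a random finite sequence $x_0,\dots,x_J$ in $X$, where $J$ may be random. Its \emph{intensity} is the measure $B\mapsto\E\,\#\{m\mid x_m\in B\}$. If the intensity is absolutely continuous, the \emph{cost} of the chain is $\sum_{m<J}\Sigma(x_m,x_{m+1})$, where
\begin{align*}
\Sigma(x,x'):=\big(\varphi(x)-\ell_{I(x')}(x)\big)+\big(\varphi(x')-\ell_{I(x)}(x')\big).
\end{align*}
\end{defin}
Both terms of $\Sigma$ are nonnegative. Their sum is the price of exchanging the destinations of $x$ and $x'$. Reversing a chain changes neither its intensity nor its cost.

\begin{lem}\label{lem: chain}
Suppose that a random chain has intensity at most $\mu/(2\eps)$, and that $k^{I(x_0)}\geq\alpha$ and $k^{I(x_J)}\leq\alpha'$ almost surely. Then $\alpha-\alpha'$ is at most twice the expected cost of the chain.
\end{lem}
\begin{proof}
Assume $\alpha>\alpha'$, and let $\bar k$ be obtained by truncating the entries of $k$ to $[\alpha',\alpha]$. The function $\beta:=\bar k^I-\bar k^{I'}$ is nonnegative. Integrating the first bound of \eqref{eqn: band} over $t\in[\alpha',\alpha]$ gives $\int\beta\,d\mu\leq\eps(\alpha-\alpha')$. By \eqref{eqn: basic} with $l=I(x')$, we have $k^{I'(x)}\leq k^{I(x')}+\Sigma(x,x')$. Truncation is monotone and $1$-Lipschitz, so the same inequality holds for $\bar k$, that is,
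\begin{align*}
\bar k^{I(x)}-\bar k^{I(x')}\leq\beta(x)+\Sigma(x,x').
\end{align*}
Sum this along the chain and take expectations. The left side gives $\alpha-\alpha'$, and the terms $\beta(x_m)$ contribute at most $(\alpha-\alpha')/2$.
\end{proof}

\begin{rmk}\label{rmk: segments}
Our chains will lie on random segments. Let $p_0$, $p_1$ be independent and uniformly distributed on sets $A_0,A_1\subset\R^n$. Conditioning on either endpoint shows that $p_s:=(1-s)p_0+sp_1$ has density at most
\begin{align*}
\pi(s):=\min\{(1-s)^{-n}|A_0|^{-1},\ s^{-n}|A_1|^{-1}\}.
\end{align*}
Since $\int_0^\infty\min\{a,bt^{-n}\}\,dt=\frac n{n-1}a^{1-1/n}b^{1/n}$, we have
\begin{align}\label{eqn: second half}
\int_{1/2}^1\pi(s)\,ds\leq C|A_0|^{-1/n}|A_1|^{1/n-1}.
\end{align}
The parameters $s$ will be taken from grids $h(\zeta+\Z)$, where $\zeta$ is uniform on $[0,1]$ and independent of the endpoints. Such a grid has intensity $ds/h$.
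\end{rmk}

\section{Stability in Hausdorff distance}\label{sec: hausdorff}
In this section we first estimate the displacement of each wall of a cell relative to the size of that cell, and then deduce \eqref{eqn: intro hausdorff}.

\subsection{The Ma--Trudinger--Wang condition}
\begin{defin}
For $(x,y)\in X\times\Omega$ and $\xi,\eta\in\R^n$, let $y_\tau$ be the curve through $y$ defined by $-\nabla_xc(x,y_\tau)=-\nabla_xc(x,y)+\tau\eta$, and put
\begin{align*}
\mathfrak S_{(x,y)}(\xi,\eta):=-\frac{d^2}{d\tau^2}\Big|_{\tau=0}D^2_{xx}c(x,y_\tau)[\xi,\xi].
\end{align*}
The cost satisfies the \emph{weak Ma--Trudinger--Wang condition} (MTW) if $\mathfrak S_{(x,y)}(\xi,\eta)\geq0$ whenever $\xi\cdot\eta=0$.
\end{defin}
The quadratic cost has $\mathfrak S=0$. We use (MTW) through the differential inequality behind Loeper's maximum principle (see \cite[Chapter 12]{Vil09} and \cite{GK15}), whose proof we recall.

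\begin{lem}\label{lem: mtw}
Assume (MTW). There is a constant $\kappa\geq0$, depending only on $c$, $X$ and $\Omega$, with the following property. Let $x_t:=E_j^{-1}((1-t)p_0+tp_1)$ with $p_0,p_1\in X_j$, let $f(t):=(\ell_l-\ell_j)(x_t)$, and put $M:=e^\kappa$. Then
\begin{enumerate}
\item[(i)] $e^{\kappa t}f'(t)_+$ is nondecreasing and $e^{-\kappa t}f'(t)_-$ is nonincreasing on $[0,1]$;
\item[(ii)] for each $t\in[0,1]$ there is $\sigma\in[t/M,1]$ with $f(t)\leq(1-\sigma)f(0)+\sigma f(1)$.
\end{enumerate}
In particular the functions $(\ell_l-\ell_j)\circ E_j^{-1}$ are quasiconvex, and $E_j(L_j)$, $E_j(L_j')$ are convex.
\end{lem}
\begin{proof}
Fix $t$ and put $\eta:=\nabla_xc(x_t,y_j)-\nabla_xc(x_t,y_l)$, so that $f'(t)=\dot x_t\cdot\eta$. The curve $y_\tau$ associated with $(x_t,y_j)$ and $\eta$ joins $y_j$ to $y_l$ within $\Omega$. Let $\Phi(\tau):=-\partial_s^2c(x_s,y_\tau)|_{s=t}$. Then $f''(t)=\Phi(1)-\Phi(0)$, and $\Phi'(0)=0$ because $E_j(x_s)$ is affine in $s$. As $\nabla_xc(x_t,y_\tau)$ is affine in $\tau$, we have $\Phi''(\tau)=\mathfrak S_{(x_t,y_\tau)}(\dot x_t,\eta)$.

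The form $\mathfrak S$ is quadratic in each argument. Splitting $\xi$ into components parallel and orthogonal to $\eta$, we see that (MTW) implies $\mathfrak S(\xi,\eta)\geq-C|\xi\cdot\eta||\xi||\eta|$. Thus $f''\geq-\kappa|f'|$, which gives (i).

For (ii), let $\sigma$ be the increasing bijection of $[0,1]$ whose derivative is proportional to $\exp(-\kappa\int_0^t\sgn f')$. Then $\sigma'\geq1/M$, and $(f'/\sigma')'=(f''+\kappa|f'|)/\sigma'\geq0$ almost everywhere. So $f\circ\sigma^{-1}$ is convex.
\end{proof}

\subsection{Dual vectors from masses}
For $\lambda_1^i>0$ and $j\neq i$, define the \emph{margin} of $y_i$ over $y_j$ by
\begin{align*}
\delta_{ij}:=\max_{L_i}(\ell_i-\ell_j)>0.
\end{align*}
It is the amount by which $\psi_1^j$ has to drop for $y_j$ to take over all of $L_i$. The main step is to bound $k^i-k^j$ by a small multiple of the margin. This eliminates both the distances between the sites and the shapes of the cells from the problem.

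\begin{prop}\label{prop: margin}
Assume (MTW). There is a constant $C$ such that if $\eps\leq\lambda_*/C$, then for all $i\neq j$,
\begin{align*}
|k^i-k^j|\leq\frac{C\eps}{(\lambda_1^i)^{1/n}\lambda_*^{1-1/n}}\,\delta_{ij}.
\end{align*}
\end{prop}
\begin{proof}
We identify $X$ with the convex set $X_j$ by means of $E_j$, which changes volumes by bounded factors. Write $A_0$, $A_1$ for the images of $L_i$, $L_j$, and $\delta:=\delta_{ij}$. The set $A_0$ need not be convex. Let $p_s$ be the random segment of Remark \ref{rmk: segments}, and put
\begin{align*}
f_l(s):=(\ell_l-\ell_j)(p_s),\qquad u(s):=\max_lf_l(s).
\end{align*}
The function $u$ is quasiconvex and nonnegative, with $u(0)\leq\delta$ and $u(1)=0$. Hence it is nonincreasing.

\emph{Step 1: the cost of one step.} Call $s$ regular if the maximum defining $u(s)$ is attained by only one index. At such points set $\omega(s):=-e^{-\kappa s}u'(s)\geq0$. Almost surely, the points $0$, $\frac12$, $1$ and almost all other $s$ are regular. Let $s<s'$ be regular, with maximizing indices $l$ and $l'$. Lemma \ref{lem: mtw}(i) gives, for $s\leq t\leq s'$,
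\begin{align*}
-f_l'(t)\leq e^{\kappa t}\omega(s),\qquad f_{l'}'(t)\leq-e^{\kappa t}\omega(s').
\end{align*}
Therefore
\begin{align*}
0\leq\Sigma(p_s,p_{s'})=\int_s^{s'}(f_{l'}'-f_l')\,dt\leq(\omega(s)-\omega(s'))\int_s^{s'}e^{\kappa t}\,dt.
\end{align*}
So $\omega$ is nonincreasing. By telescoping, an increasing sequence of regular parameters which starts at $s$ and has gaps at most $h$ has cost at most $Mh\,\omega(s)$. Note also that $\omega(\frac12)\leq2\int_0^{1/2}|u'|\leq2\delta$.

\emph{Step 2: the chain.} Let $\theta>0$ and $h:=\theta\delta/\omega(0)$. The chain consists of the points $p_s$, in increasing order of $s$, with
\begin{align*}
s\in\{0,\tfrac12,1\}\cup\big(h(\zeta+\Z)\cap(0,\tfrac12)\big)\cup\big(\theta(\zeta+\Z)\cap(\tfrac12,1)\big).
\end{align*}
The second set is omitted if $\omega(0)=0$. All these parameters are almost surely regular, so by Step 1 the cost is at most $3M\theta\delta$.

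\emph{Step 3: the intensity.} The three points $p_0$, $p_{1/2}$, $p_1$ contribute a density at most $C/\lambda_*$. By \eqref{eqn: second half}, the parameters in $(\frac12,1)$ contribute a density at most $C\theta^{-1}(\lambda_1^i)^{-1/n}\lambda_*^{1/n-1}$.

For the parameters in $(0,\frac12)$, condition on $p_1$ and write $p_0=p_1+r_0e$ with $|e|=1$. The function $U_e(r):=(\varphi-\ell_j)(p_1+re)$ is nondecreasing, for the same reason that $u$ is nonincreasing. It takes values in $[0,\delta]$ whenever $p_1+re\in A_0$. Thus
\begin{align}\label{eqn: ray}
\int_{\{r_0\mid p_1+r_0e\in A_0\}}U_e'(r_0)\,dr_0\leq\delta.
\end{align}
We have $\omega(0)=r_0U_e'(r_0)$. With the substitution $r=(1-s)r_0$, the expected sum of a function $\chi\geq0$ over this part of the chain equals
\begin{align*}
\frac1{\theta\delta|A_0|}\int_{S^{n-1}}\int_{\{r_0\mid p_1+r_0e\in A_0\}}U_e'(r_0)\,r_0^{n-1}\int_{r_0/2}^{r_0}\chi(p_1+re)\,dr\,dr_0\,de.
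\end{align*}
Using $r_0\leq2r$ and \eqref{eqn: ray}, we bound this by $2^{n-1}(\theta|A_0|)^{-1}\int\chi$.

Since $\lambda_1^i\geq\lambda_*$, the total intensity is at most
\begin{align*}
C\Big(\frac1{\lambda_*}+\frac1{\theta(\lambda_1^i)^{1/n}\lambda_*^{1-1/n}}\Big)\mu.
\end{align*}
This is at most $\mu/(2\eps)$ if $\eps\leq\lambda_*/(4C)$ and $\theta=4C\eps(\lambda_1^i)^{-1/n}\lambda_*^{1/n-1}$. Lemma \ref{lem: chain}, applied to the chain and to its reverse, gives $|k^i-k^j|\leq6M\theta\delta$.
\end{proof}

\subsection{Cells from dual vectors}
Next we show that a contraction toward the barycenter of a cell gains a fixed fraction of every margin.

\begin{lem}\label{lem: contraction}
Assume (MTW) and $\lambda_1^i>0$. Let $b$ be the barycenter of $P:=E_i(L_i)$, and let $f_j:=(\ell_j-\ell_i)\circ E_i^{-1}$. Then for $j\neq i$, $p\in X_i$ and $t\in[0,1]$,
\begin{align*}
f_j((1-t)p+tb)\leq f_j(p)_+-\frac{t\,\delta_{ij}}{(n+1)M^2}.
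\end{align*}
\end{lem}
\begin{proof}
Take $z\in P$ with $f_j(z)=-\delta_{ij}$. By the classical inclusion $-(P-b)\subset n(P-b)$, the point $z':=b-(z-b)/n$ lies in $P$, so $f_j(z')\leq0$. Since $b=\frac n{n+1}z'+\frac1{n+1}z$, Lemma \ref{lem: mtw}(ii) gives $f_j(b)\leq-\delta_{ij}/((n+1)M)$. Now apply Lemma \ref{lem: mtw}(ii) to the segment from $p$ to $b$.
\end{proof}

\begin{thm}[Stability in Hausdorff distance]\label{thm: hausdorff}
Assume (MTW). There is a constant $C$, independent of $N$ and $Y$, such that for every $i$ with $\eps\leq\lambda_1^i/C$,
\begin{align}\label{eqn: hausdorff}
d_H(L_i,L_i')\leq C\diam(L_i)\,\frac{\eps}{(\lambda_1^i)^{1/n}(\lambda_*+\eps)^{1-1/n}}.
\end{align}
If $\lambda_*>0$ and $L_i'\neq\emptyset$, then $d_H(L_i,L_i')\leq C\eps/\lambda_*$ with no restriction on $\eps$.
\end{thm}
\begin{proof}
It is enough to prove \eqref{eqn: hausdorff} for the convex sets
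\begin{align*}
P&=E_i(L_i)=\{p\in X_i\mid f_j(p)\leq0\text{ for all }j\},\\
P'&=E_i(L_i')=\{p\in X_i\mid f_j(p)\leq k^j-k^i\text{ for all }j\}.
\end{align*}
Suppose first that $\eps\leq\lambda_*/C_1$, where $C_1$ is a large constant. By Proposition \ref{prop: margin},
\begin{align*}
|k^i-k^j|\leq\frac{t\,\delta_{ij}}{(n+1)M^2}\quad\text{for all }j\neq i,\qquad\text{where }t:=\frac{C\eps}{(\lambda_1^i)^{1/n}\lambda_*^{1-1/n}}\leq\frac12.
\end{align*}
Lemma \ref{lem: contraction} then yields
\begin{align*}
b+(1-t)(P-b)\subset P',\qquad b+(1-t)(P'-b)\subset P.
\end{align*}
Hence $d_H(P,P')\leq2t\diam P$, which is \eqref{eqn: hausdorff} in this case.

Now suppose $\eps>\lambda_*/C_1$. It suffices to show $d_H(P,P')\leq C(\eps/\lambda_1^i)^{1/n}\diam P$. If $p\in P$ has distance $r>0$ from $P'$, then $r\leq\diam P$ because the two sets meet. Up to a null set, $P\setminus P'$ contains $p+\frac r{\diam P}(P-p)$. By \eqref{eqn: band}, we get $(r/\diam P)^n\leq C\eps/\lambda_1^i$. The same argument applies with $P$ and $P'$ exchanged, as $\lambda_2^i\geq\lambda_1^i/2$. Since $\diam P'\leq\diam P+2d_H(P,P')$, we obtain
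\begin{align*}
d_H(P,P')\leq C(\eps/\lambda_1^i)^{1/n}\big(\diam P+2d_H(P,P')\big).
\end{align*}
The last term is absorbed when $\eps/\lambda_1^i$ is small, and \eqref{eqn: hausdorff} follows.

The final claim follows from \eqref{eqn: hausdorff} if $\eps\leq\lambda_*/C$, and from $d_H\leq\diam X$ otherwise.
\end{proof}

\subsection{Sharpness and necessity of the condition}
\begin{rmk}
Both bounds of Theorem \ref{thm: hausdorff} are attained up to constants. Take the quadratic cost and Lebesgue measure on $[0,1]^n$, and let $y_j=j(1,\dots,1)$ for $j=1,2,3$. For $0\leq a\leq b\leq1/(4\,n!)$ and $0<\eps\leq b/2$, put
\begin{align*}
\lambda_1=(a,b,1-a-b),\qquad\lambda_2=(a+\eps,b-\eps,1-a-b).
\end{align*}
Then $\diam L_2\leq Cb^{1/n}$. The wall between the first two cells moves from $\sum_mx^m=(n!\,a)^{1/n}$ to $\sum_mx^m=(n!(a+\eps))^{1/n}$. So $d_H(L_2,L_2')\geq C^{-1}\eps(a+\eps)^{1/n-1}$, which matches \eqref{eqn: hausdorff}.

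For the second bound, take two sites such that $L_1$ is the thin simplex $x^1+\dots+x^{n-1}+x^n/\gamma\leq\frac12$, with $\gamma$ small. Its volume is $\lambda_*$. Adding mass $\eps\leq\lambda_*$ dilates it by the factor $(1+\eps/\lambda_*)^{1/n}$, so $d_H(L_1,L_1')\geq C^{-1}\eps/\lambda_*$.
\end{rmk}

Together with Theorem \ref{thm: hausdorff}, the next result shows that (MTW) is equivalent to the stability of cells in Hausdorff distance. It builds on Loeper's observation \cite{Loe09} that contact sets can be disconnected when (MTW) fails.

\begin{prop}\label{prop: necessity}
If (MTW) fails, there are $2n$ sites and dual vectors $\psi_t$, $0<t\leq t_0$, with the following properties. The vector $G(\psi_{t_0})$ has positive entries, $G(\psi_t)\to G(\psi_{t_0})$ as $t\uparrow t_0$, and one of the cells of $\psi_t$ does not converge in Hausdorff distance to the corresponding cell of $\psi_{t_0}$.
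\end{prop}
\begin{proof}
By continuity, (MTW) fails at an interior point $(\bar x,\bar y)$. Use the coordinates $p=\nabla_yc(\bar x,\bar y)-\nabla_yc(x,\bar y)$ on $X$. A change of coordinates adds to $D^2_{xx}c(\bar x,y_\tau)$ a term affine in $\tau$, so it does not affect $\mathfrak S$. After a rotation we may therefore assume $\mathfrak S(e_1,e_n)<0$ at $(0,\bar y)$. For small $q\in\R^n$ choose $y(q)$ near $\bar y$ so that
\begin{align*}
f_q(p):=-c(p,y(q))+c(p,\bar y)+c(0,y(q))-c(0,\bar y)
\end{align*}
has $\nabla f_q(0)=q$. By the choice of coordinates, the part of $f_q$ of first order in $q$ is linear in $p$. Hence, uniformly in $p$,
\begin{align*}
f_q(p)=q\cdot p+O(|q|^2),\qquad f_{\pm\tau e_n}(p)=\pm\tau p^n+\tau^2r(p)+O(\tau^3),
\end{align*}
where $r(0)=0$, $\nabla r(0)=0$ and $\partial_{11}r(0)=\frac12\mathfrak S(e_1,e_n)<0$.

Choose $a>0$ and $\alpha>0$ such that the ball of radius $3a$ lies in the domain and $r(\pm ae_1)<-2\alpha$. Then choose $\beta\in(0,a)$ such that $r>-\alpha/2$ on $[-\beta,\beta]^n$. For small $\tau>0$ let
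\begin{align*}
Z:=\{p\mid f_{\pm\tau e_n}(p)\leq-\alpha\tau^2,\ \ f_{\pm\tau e_m}(p)\leq\beta\tau/2\text{ for }1<m<n\}.
\end{align*}
The points $\pm ae_1$ are interior to $Z$. Every $p\in Z$ has $|p^m|\leq\beta$ for $m\geq2$, and adding the first two constraints gives $r(p)\leq-\alpha+O(\tau)$. Hence $|p^1|>\beta$ on $Z$, and $f:=f_{\tau e_1}$ has the same sign as $p^1$ there. Let $t_0$ be the minimum of $f$ on $Z\cap\{p^1>0\}$, so that $0<t_0\leq a\tau+O(\tau^2)$.

Take the sites $\bar y$, $y(\tau e_1)$ and $y(\pm\tau e_m)$ for $2\leq m\leq n$. Let $\psi_t$ be the dual vector, with entry zero at $\bar y$, for which the inequalities defining the cell of $\bar y$ are those defining $Z$ together with $f\leq t$. For $0<t<t_0$ this cell is $Z\cap\{p^1<0\}$. At $t=t_0$ it gains a point at distance at least $2\beta$ from that set. The masses are continuous in $t$, since distinct cells overlap in null sets. They are positive at $t_0$: the cell of $\bar y$ contains a neighborhood of $-ae_1$, and for each of the unit vectors $e$ used above, the cell of $y(\tau e)$ contains a neighborhood of $2ae$.
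\end{proof}

\section{Stability in measure}\label{sec: measure}
In this section $c(x,y)=-x\cdot y$, the set $X$ is a convex body, and $\rho$ is positive and Lipschitz on $X$. The set $Y\subset\R^n$ is arbitrary. To first order, the mass exchanged between cells is an electrical current on a network with vertex set $Y$. We will use the fact that the coordinate functions are nearly harmonic on this network.

\subsection{An interaction inequality for networks}
Given weights $w_{ij}=w_{ji}\geq0$, write $(\cL u)_i:=\sum_jw_{ij}(u_i-u_j)$. Functions on the network carry subscripts, and $\osc z:=\max_iz_i-\min_iz_i$.

\begin{lem}\label{lem: network}
Let $u,z\in\R^N$ with $u\geq0$. Put $f_{ij}:=w_{ij}(u_i-u_j)_+$, and let $J_{ij}$ be the open interval with endpoints $z_i$ and $z_j$. Then
\begin{align}\label{eqn: network}
\sum_i\int_\R\Big(\sum_{j:\,p\in J_{ij}}f_{ij}\Big)^2dp\leq\|\cL u\|_1\Big(\|\cL u\|_1\osc z+\sum_iu_i|(\cL z)_i|\Big).
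\end{align}
\end{lem}
\begin{proof}
Both sides are continuous in $(u,z)$. We may thus assume that the $u_i$ are positive and distinct, that the $z_i$ are distinct, and that no three of the points $(z_i,u_i)$ are collinear. An \emph{edge} is a pair $e=(i,j)$ with $u_i>u_j$. We view it as the segment from $(z_i,u_i)$ to $(z_j,u_j)$, with steepness $\gamma_e:=(u_i-u_j)/|z_i-z_j|$. It is \emph{active} at height $t$ if $u_j<t<u_i$, and then $p_e(t)$ denotes its abscissa at that height. Thus $f_e\,p_e'=-w_{ij}(z_j-z_i)$. If $t$ is not one of the $u_i$, then
\begin{align}\label{eqn: total mass}
\sum_{e\text{ active}}f_e=\sum_{u_i>t}(\cL u)_i\leq\|\cL u\|_1.
\end{align}

Regard the active edges as particles of mass $f_e$, and define
\begin{align*}
\cE(t):=\frac12\sum_{e,e'\text{ active}}f_ef_{e'}|p_e(t)-p_{e'}(t)|.
\end{align*}
This function is piecewise affine and vanishes for small and for large $t>0$. When $t$ passes $u_i$, the mass located at $z_i$ changes by $\pm(\cL u)_i$. By \eqref{eqn: total mass}, the jump of $\cE$ is at most $|(\cL u)_i|\,\|\cL u\|_1\osc z$. There are no other jumps, so the pointwise derivative satisfies
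\begin{align}\label{eqn: jumps}
-\int_0^\infty\cE'(t)\,dt\leq\|\cL u\|_1^2\osc z.
\end{align}
With the convention $\sgn0=0$, for all but finitely many $t$ we have
\begin{align*}
-\cE'(t)=\sum_{e\text{ active}}f_eR(p_e(t),t),\qquad
R(p,t):=\sum_{e'=(l,m)\text{ active}}w_{lm}(z_m-z_l)\sgn(p_{e'}(t)-p).
\end{align*}

We now bound $R$ from below. For each edge $e'=(l,m)$ with $u_l>t$, let $q_{e'}:=p_{e'}(t)$ if $e'$ is active, and $q_{e'}:=z_m$ otherwise. Collecting the terms at each vertex gives
\begin{align}\label{eqn: balance}
R(p,t)+\sum_{u_l>t}(\cL z)_l\sgn(z_l-p)=\sum_{\substack{e'=(l,m)\\u_l>t}}w_{lm}(z_m-z_l)\big[\sgn(q_{e'}-p)-\sgn(z_l-p)\big].
\end{align}
Every term on the right is nonnegative. Let $e=(i,j)$ be active and take $p=p_e(t)$. The term $e'=e$ equals $f_e/\gamma_e$. If $e'=(i,j')$ has $p\in J_{e'}$ and $\gamma_{e'}<\gamma_e$, then $e'$ passes over $p$ at a height greater than $t$. Its term is then $2f_{e'}/\gamma_{e'}\geq2f_{e'}/\gamma_e$. Discarding all other terms, we find
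\begin{align*}
R(p_e(t),t)+\sum_{u_l>t}|(\cL z)_l|\geq\frac1{\gamma_e}\Big(f_e+2\sum_{\substack{e'=(i,j'),\ \gamma_{e'}<\gamma_e\\p_e(t)\in J_{e'}}}f_{e'}\Big).
\end{align*}
Multiply by $f_e$, sum over the active edges, and integrate over $t>0$. By \eqref{eqn: total mass} and \eqref{eqn: jumps}, the left side gives at most the right side of \eqref{eqn: network}. On the other side substitute $p=p_e(t)$, so that $|dt|=\gamma_e|dp|$. Edges which leave $i$ and pass over the same $p$ have different steepness. Therefore, for each $i$ and $p$, the integrands add up to $(\sum_{j:\,p\in J_{ij}}f_{ij})^2$.
\end{proof}

\subsection{The network of a Laguerre diagram}
We use the following consequence of \cite{KMT19}. The map $G$ is a $C^1$ diffeomorphism from $\{\psi\mid\min_iG^i(\psi)>0\}$, taken modulo constant vectors, onto the relative interior of $\Lambda$. Its derivative is $-\cL$, with the weights
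\begin{align*}
w_{ij}=\frac1{|y_i-y_j|}\int_{\Lag_i(\psi)\cap\Lag_j(\psi)}\rho\,d\mathcal H^{n-1},\qquad i\neq j.
\end{align*}
Translating or dilating $Y$ does not change the cells with given masses. In this subsection we therefore take $D=1$ and $0\in Y$, and we place the origin in the interior of $X$.

Suppose that $\lambda_1$ and $\lambda_2$ have positive entries, and let $\psi(s)$ be a $C^1$ curve with $G(\psi(s))=(1-s)\lambda_1+s\lambda_2$. Fix $s\in[0,1)$, and let $w_{ij}$ be the weights of $\psi(s)$. We identify vectors in $\R^N$ with functions on $X$ which are constant on the cells $V_i:=\Lag_i(\psi(s))$. Let $g$ be $\psi'(s)$ minus a median of $\psi'(s)$ for Lebesgue measure on $X$. Then $\cL g=\lambda_1-\lambda_2$.

\begin{lem}\label{lem: harmonic}
For $u=g_+$ and for $u=g_-$ we have
\begin{align*}
\|\cL u\|_1\leq2\eps,\qquad\sum_iu_i|(\cL y)_i|\leq C\eps,\qquad\sum_{i,j}u_iw_{ij}|y_i-y_j|^2\leq C\eps.
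\end{align*}
\end{lem}
\begin{proof}
We treat $u=g_+$; the other case is the same. We have $(\cL u)_i\leq(\cL g)_i$ if $g_i>0$, and $(\cL u)_i\leq0$ otherwise. The entries of $\cL u$ sum to zero, so $\|\cL u\|_1\leq2\eps$.

We next claim that
\begin{align}\label{eqn: L1}
\int_Xu\,dx\leq C\eps.
\end{align}
Let $t>0$, $A_0:=\{g\leq0\}$ and $A_1:=\{g>t\}$, and assume $|A_1|>0$. On the random segment of Remark \ref{rmk: segments}, take the chain with parameters $0$, $1$ and $\theta(\zeta+\Z)\cap(0,1)$. Here $\Sigma(x,x')=(x-x')\cdot(T(x)-T(x'))$, where $T$ is the monotone map associated with $\psi(s)$. By telescoping, the cost is at most $\theta\diam X$. Since $|A_0|\geq|X|/2$, the intensity is at most
\begin{align*}
C\big(|A_1|^{-1}+\theta^{-1}|A_1|^{1/n-1}\big)\mu.
\end{align*}
Apply Lemma \ref{lem: chain} to the pair $\psi(s)$, $\psi(s+h)$ with $h>0$ small. For this pair $\eps$ is replaced by $h\eps$, and $k=hg+o(h)$ up to a constant vector. Choosing $\theta=4Ch\eps|A_1|^{1/n-1}$ and letting $h\to0$ gives $t\leq C\eps|A_1|^{1/n-1}$. Hence $|\{u>t\}|\leq\min\{|X|,(C\eps/t)^{n/(n-1)}\}$, which integrates to \eqref{eqn: L1}.

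Let $\nu$ be the outer normal of $X$. On $V_i\cap V_j$ the outer normal of $V_i$ is $(y_j-y_i)/|y_j-y_i|$, and $x\cdot(y_j-y_i)=\psi^j(s)-\psi^i(s)$. The divergence theorem on $V_i$ thus gives
\begin{align}
(\cL y)_i&=\int_{V_i\cap\partial X}\rho\,\nu\,d\mathcal H^{n-1}-\int_{V_i}\nabla\rho\,dx,\label{eqn: translation}\\
(\cL\psi(s))_i&=\int_{V_i\cap\partial X}\rho\,x\cdot\nu\,d\mathcal H^{n-1}-\int_{V_i}\dvg(\rho x)\,dx.\label{eqn: dilation}
\end{align}
Since all cells are nonempty, $\osc\psi(s)\leq\max_X|x|$. Consequently $|\langle u,\cL\psi(s)\rangle|=|\langle\cL u,\psi(s)\rangle|\leq C\eps$. Multiply \eqref{eqn: dilation} by $u_i$ and sum. As $x\cdot\nu\geq1/C$ on $\partial X$, we obtain from \eqref{eqn: L1} that
\begin{align*}
\int_{\partial X}u\,d\mathcal H^{n-1}\leq C\eps.
\end{align*}
Together with \eqref{eqn: L1} and \eqref{eqn: translation}, this proves the second bound. The third follows from the first two and the symmetry of $\cL$, upon pairing $u$ with the identity
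\begin{align*}
\sum_jw_{ij}|y_i-y_j|^2=2y_i\cdot(\cL y)_i-(\cL|y|^2)_i.&\qedhere
\end{align*}
\end{proof}

\subsection{The Lipschitz constants}
\begin{thm}[Stability in measure]\label{thm: measure}
Let the cost be quadratic, and let $\mu$ have a positive Lipschitz density on a convex body. There is a constant $C$, depending only on $\mu$, such that for every finite $Y$ and all $\lambda_1,\lambda_2\in\Lambda$,
\begin{align}
\sum_id_i\,\mu(L_i\triangle L_i')^2&\leq CD\eps^2,\label{eqn: square}\\
\sum_i\mu(L_i\triangle L_i')&\leq C\min\big\{N,\ \sqrt{ND/d},\ (D/d)^2\big\}\,\eps,\label{eqn: symmetric}\\
\int_X|T_1-T_2|\,d\mu&\leq CDN^{1/3}\eps.\label{eqn: map}
\end{align}
\end{thm}
\begin{proof}
By \eqref{eqn: band} the cells are Lipschitz in measure as functions of the masses, for fixed $N$. So we may assume that the masses are positive, and use the normalization and notation of the previous subsection.

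Fix $s$. Let $u$ be $g_+$ or $g_-$, and put
\begin{align*}
f_{ij}:=w_{ij}(u_i-u_j)_+,\qquad\tau_i(r):=\sum_{j:\,|y_j-y_i|>r}f_{ij}.
\end{align*}
If $|y_j-y_i|>r$, then for one of the $n$ coordinate functions $z$, the interval $J_{ij}$ contains one of the points $z_i\pm r/\sqrt n$. Applying Lemma \ref{lem: network} to each coordinate and using Lemma \ref{lem: harmonic}, we obtain the first of the bounds
\begin{align}\label{eqn: two budgets}
\sum_i\int_0^\infty\tau_i(r)^2\,dr\leq C\eps^2,\qquad\sum_{i,j}f_{ij}|y_i-y_j|^2\leq C\eps.
\end{align}
The second follows from Lemma \ref{lem: harmonic}, because $f_{ij}\leq u_iw_{ij}$.

For $r<d_i$ we have $\sum_jw_{ij}|u_i-u_j|=2\tau_i(r)-(\cL u)_i$. Also $|g_i-g_j|$ is the sum of $|u_i-u_j|$ over the two choices of $u$. Hence the quantities $m_i(s):=\sum_jw_{ij}|g_i-g_j|$ satisfy
\begin{align}\label{eqn: throughput}
\sum_id_i\,m_i(s)^2\leq C\eps^2,\qquad\sum_im_i(s)\leq C\eps/d^2.
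\end{align}
Next, by \eqref{eqn: two budgets} and the Cauchy--Schwarz inequality, for any $r_0>0$,
\begin{align*}
\sum_{i,j}f_{ij}|y_i-y_j|\leq\sum_i\int_0^{r_0}\tau_i(r)\,dr+\frac1{r_0}\sum_{i,j}f_{ij}|y_i-y_j|^2\leq C\eps\Big(\sqrt{Nr_0}+\frac1{r_0}\Big).
\end{align*}
Taking $r_0=N^{-1/3}$ and adding the two choices of $u$ gives
\begin{align}\label{eqn: length}
\sum_{i,j}w_{ij}(g_i-g_j)_+|y_i-y_j|\leq CN^{1/3}\eps.
\end{align}

It remains to integrate in $s$. Let $i\neq j$, and put
\begin{align*}
a:=(\psi^i-\psi^j)(s+h)-(\psi^i-\psi^j)(s)=h(g_i-g_j)+o(h).
\end{align*}
Up to a null set, $V_i\cap\Lag_j(\psi(s+h))$ is contained in the part of $V_i$ which is lost when $\psi^j(s)$ alone is lowered by $a_+$. By the formula for $DG$, its measure is at most $hw_{ij}(g_i-g_j)_++o(h)$ as $h\downarrow0$.

It follows that the right derivative of the Lipschitz function $s\mapsto\mu(L_i\triangle\Lag_i(\psi(s)))$ is at most $m_i(s)$ wherever it exists. So $\mu(L_i\triangle L_i')\leq\int_0^1m_i(s)\,ds$, and \eqref{eqn: throughput} gives \eqref{eqn: square} and the third bound in \eqref{eqn: symmetric}. The second bound in \eqref{eqn: symmetric} follows from \eqref{eqn: square} by Cauchy--Schwarz. The first is that of \cite{BK22}, and also follows from \eqref{eqn: band}. Finally, the derivative of the $L^1(\mu)$ distance between $T_1$ and the map of $\psi(s)$ is at most the left side of \eqref{eqn: length}. This proves \eqref{eqn: map}.
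\end{proof}

For evenly separated sites, meaning $D/d\lesssim N^{1/n}$, the factor in \eqref{eqn: symmetric} is at most of order $N^{3/4}$ when $n=2$, and $N^{2/n}$ when $n\geq3$.

\subsection{Sharpness}
\begin{prop}\label{prop: sharp measure}
Let $\mu$ be any measure as in Theorem \ref{thm: measure}, and let $K\geq4$ and $m\geq K^2$ be integers. There are $N=K(m+1)$ sites with $1\leq D\leq2e^4$, and vectors $\lambda_1\neq\lambda_2$, such that with $\eps=\frac12\|\lambda_1-\lambda_2\|_1$,
\begin{align}\label{eqn: lower}
\mu\{|T_1-T_2|\geq K/(2m)\}\geq m\eps.
\end{align}
If $m\geq K^3$, then $D/d$ is comparable to $m/K$.

Consequently \eqref{eqn: map} is sharp up to a constant, as is seen by taking $m=K^2$. The choices $m\geq K^3$ show that \eqref{eqn: symmetric} is sharp up to constants for $\sqrt N\lesssim D/d\lesssim N$.
\end{prop}
\begin{proof}
Identify $\R^2\times\{0\}\subset\R^n$ with $\mathbb C$, and place the origin in the interior of $X$. Let $\alpha:=K/m\leq1/K$. For $0\leq l\leq m$ define the \emph{layer}
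\begin{align*}
Y_l:=\{\exp(4l/m+\mathrm i(l\alpha+2\pi a/K))\mid a=1,\dots,K\},
\end{align*}
and let $Y$ be the union of the layers. The convex hull of $Y_{l-1}$ lies in the relative interior of that of $Y_l$, because
\begin{align*}
\frac{\cos(\pi/K-\alpha)}{\cos(\pi/K)}\leq1+\alpha\tan(\pi/K)\leq1+\frac4m<e^{4/m}.
\end{align*}
Points of consecutive layers have modulus at least $1$ and arguments differing by at least $\alpha$. They are therefore at distance at least $\alpha/2$.

Suppose $m\geq K^3$. Two distinct sites whose layer indices differ by at most $m/K^2$ again have arguments differing by at least $\alpha$. Any other two sites have moduli differing by at least $4/K^2\geq4\alpha$. Thus $\alpha/2\leq d\leq C\alpha$ in this case.

Let $h_l(x):=\max_{y\in Y_l}x\cdot y$. By the strict nesting, $h_l-h_{l-1}$ lies between two positive multiples of $|(x^1,x^2)|$. For numbers $\beta_l>0$, put $Z_l:=\{h_l-h_{l-1}\leq\beta_l\}$. Choose $\beta_m$ so small that $Z_m\cap\mathbb C$ lies in the interior of $X$. Then choose $\beta_{m-1},\dots,\beta_1$ in turn so that
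\begin{align}\label{eqn: nested}
Z_l\subset\{h_{l+1}-h_l<\beta_{l+1}/2\}.
\end{align}
Let $\psi_1$ equal $\beta_1+\dots+\beta_l$ on $Y_l$. With $Z_0:=\emptyset$ and $Z_{m+1}:=\R^n$, the map $T_1$ sends almost all of $X\cap(Z_{l+1}\setminus Z_l)$ to $Y_l$. All masses are positive, since the open normal cone of each vertex of $Y_l$ meets this set in positive measure.

Obtain $\lambda_2$ from $\lambda_1$ by moving mass $\eps$ from a site in $Y_0$ to a site in $Y_m$. We may take $\psi_2\to\psi_1$ as $\eps\to0$. On $Z_{l+1}$, by \eqref{eqn: nested}, every site $y_j$ in a layer of index at least $l+2$ has $\ell_j\leq\varphi-\frac12\min_{l'}\beta_{l'}$. So for small $\eps$, the layer index of $T_2(x)$ exceeds that of $T_1(x)$ by at most one. On the other hand, for each $l<m$ the set $Y_0\cup\dots\cup Y_l$ loses mass $\eps$. Hence
\begin{align*}
\mu\{T_1\in Y_l,\ T_2\in Y_{l+1}\}\geq\eps,\qquad0\leq l<m.
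\end{align*}
These $m$ sets are disjoint, which proves \eqref{eqn: lower}.

For $m=K^2$ we get $\int|T_1-T_2|\,d\mu\geq K\eps/2$, and $K$ is comparable to $N^{1/3}$. For $m\geq K^3$ we get $\sum_i\mu(L_i\triangle L_i')\geq2m\eps$, and $m$ is comparable to $\sqrt{ND/d}$.
\end{proof}

\begin{rmk}
The masses in these examples are very unequal and $\eps$ is very small, so the sharpness concerns constants which are uniform over $\Lambda$. We have not determined the best constant in \eqref{eqn: symmetric} when $n\geq3$ and $D/d\ll\sqrt N$, nor whether Theorem \ref{thm: measure} extends to other costs.
\end{rmk}

\section{Stability under changes of $F$}\label{sec: fees}
In this section we return to \eqref{eqn: fee problem}. Let $F_1$, $F_2$ be proper, closed, convex functions with effective domains in $\Lambda$. By \cite[Theorem 2.3, Proposition 3.5, Corollary 4.5 and Theorem 4.7]{BK19}, the problem with fee $F_a$ has a unique minimizer $(T_a,\lambda_a)$, and there is a vector $\psi_a$ with
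\begin{align}\label{eqn: optimality}
G(\psi_a)=\lambda_a,\qquad\psi_a\in\partial F_a(\lambda_a),\qquad a=1,2.
\end{align}
To apply the preceding results it remains to bound $\|\lambda_1-\lambda_2\|_1$. Part (i) below treats a change of capacities; for hard capacity constraints the bound is contained in \cite[Theorem 2.6]{BK22}. Part (ii) treats the perturbations of \cite[Theorem 5.2]{BK19}; a square root bound for the masses of this kind appears in \cite{Ban21}.

\begin{thm}\label{thm: fees}
Under their respective hypotheses on $c$ and $\mu$, Theorems \ref{thm: hausdorff} and \ref{thm: measure} hold for the minimizers of \eqref{eqn: fee problem} with the following values of $\eps$, whenever these are positive.
\begin{enumerate}
\item[(i)] If $F_a(\lambda)=\sum_jH_j(\lambda^j-v_a^j)$ on $\Lambda$, with proper, closed, convex functions $H_j$ and vectors $v_1,v_2\in\R^N$, then one may take $\eps=\|v_1-v_2\|_1$.
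\item[(ii)] If $F_1$ and $F_2$ have the same effective domain, on which $|F_1-F_2|\leq\eta$, then one may take $\eps=C\sqrt{N\eta/d}$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $\sigma^j:=\lambda_1^j-\lambda_2^j$ and $r^j:=|v_1^j-v_2^j|$, and let
\begin{align*}
U:=\{j\mid\sigma^j>r^j\},\qquad V:=\{j\mid\sigma^j<-r^j\}.
\end{align*}
We must bound $\sum_j\sigma^j_+=\sum_j\sigma^j_-$ by $\sum_jr^j$. This is clear if $U$ or $V$ is empty. Otherwise take $j\in U$ and $l\in V$. For small $\tau>0$, the vectors $\lambda_1+\tau(e_l-e_j)$ and $\lambda_2-\tau(e_l-e_j)$ lie in $\Lambda$. This exchange moves the two arguments of $H_j$ toward each other, and likewise for $H_l$. By convexity it does not increase the sum of the two fees. The subgradient inequalities in \eqref{eqn: optimality} therefore give $k^j\leq k^l$.

It follows that $S:=U\cup\{j\mid k^j<\max_Uk\}$ is disjoint from $V$. By Lemma \ref{lem: band} no mass leaves $S$, so $\sum_{j\in S}\sigma^j\leq0$. Thus
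\begin{align*}
\sum_j\sigma^j_+\leq\sum_{j\in S}\sigma^j_-+\sum_{j\notin S}\sigma^j_+\leq\sum_jr^j.
\end{align*}

(ii) Adding the two subgradient inequalities gives
\begin{align*}
\int_X(k^I-k^{I'})\,d\mu=\langle k,\lambda_1-\lambda_2\rangle\leq2\eta.
\end{align*}
Let $\Gamma(x)$ be the difference between the largest and the second largest of the numbers $\ell_j(x)$. By \eqref{eqn: basic}, $\Gamma\leq k^I-k^{I'}$ almost everywhere on $\{I\neq I'\}$.

We claim that $\mu(L_i\cap\{\Gamma<a\})\leq Ca/d$ for all $a>0$. We may assume $\lambda_1^i>0$, and we use the notation of Lemma \ref{lem: contraction}. The convex set $P$ has bounded diameter, so it contains a ball of radius $\lambda_1^i/C$. Also $|\nabla f_j|\geq d/C$ for $j\neq i$. Following the gradient of $-f_j$ from the center of this ball gives $\delta_{ij}\geq d\lambda_1^i/C$. Put $t:=C'a/(d\lambda_1^i)$ with $C'$ large. If $t\geq1$, the claim is trivial. If $t<1$, Lemma \ref{lem: contraction} shows that $\Gamma\circ E_i^{-1}\geq a$ on $b+(1-t)(P-b)$. The rest of $P$ has volume at most $nt|P|$, and the claim follows.

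Summing over $i$ and using Markov's inequality, we obtain
\begin{align*}
\tfrac12\|\lambda_1-\lambda_2\|_1\leq\mu\{I\neq I'\}\leq\frac{CNa}d+\frac{2\eta}a.
\end{align*}
The choice $a=\sqrt{d\eta/N}$ completes the proof.
\end{proof}

\end{document}
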